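# Exact Approximation Thresholds for Tabular Federated Reinforcement Learning under Arbitrary Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent methods for federated reinforcement learning (FRL) tolerate arbitrary environment heterogeneity without tuning, but they guarantee only a stationary point. We determine how good a shared policy an efficient method can guarantee, for finite-horizon tabular environments and Markov policies. The *loss* of a policy is its average shortfall from the agents' own optimal returns, and we compare it with the loss of the best shared policy.

Suppose that the best shared policy has distribution mismatch coefficient at most $C$. If P ≠ NP and the number of agents $N$ is unrestricted, the best polynomial-time approximation factor at horizon $H$ is **exactly**
$$1+(C-1)+(C-1)^2+\dots+(C-1)^{H-1}.$$
This factor is bounded in $H$ for $C<2$ and exponential for $C>2$. A stepsize-free algorithm attains it in $H$ communication rounds, up to a sampling error that has linear speedup in $N$.

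If every policy has coefficient at most $C$, the threshold drops to **exactly $C$**. One round attains it, although without linear speedup. With no coverage condition, the largest fraction of the optimal return that can be guaranteed is **exactly $1/N$**, for every $N\ge2$. Finally, two-agent examples show that local maxima of the average return can miss the first threshold by an unbounded factor and the second by an exponential one.

## 1 Introduction

In FRL, agents in different environments learn one policy without exchanging trajectories. Early analyses required the environments to be similar (Jin et al., 2022). Wang et al. (2024) removed this requirement by using momentum. The starting point of the present work, *Towards Federated Reinforcement Learning Free of Problem-Parameter-Based Tuning* (henceforth PFedPG), also removes problem constants from the stepsizes. It reports an $\epsilon$-stationary point after $\mathcal O(\epsilon^{-2})$ rounds and $\mathcal O(\epsilon^{-3}/N)$ trajectories per agent.

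These guarantees leave the quality of the policy open. For one agent, stationarity is a sensible target. If the initial distribution covers the states visited by an optimal policy, every local maximum of the return is global (Kakade & Langford, 2002; Agarwal et al., 2021). The underlying gradient-domination property does not survive averaging over different environments (Labbi et al., 2025).

Existing global results therefore assume gradient domination of the average (Zhu et al., 2024) or carry an error floor that grows with the distance between the environments (Labbi et al., 2025). Such a floor can be large even when a single policy is optimal for everyone.

This leads to the following question:

*Under arbitrary heterogeneity, how close to the best shared policy can an efficient method get, and is tuning needed to get there?*

### 1.1 Main Contributions

We answer this question for finite-horizon tabular environments and Markov policies. All hardness statements assume P ≠ NP.

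- We find the exact approximation threshold in three regimes: coverage of one good policy, coverage of all policies, and no coverage. The first two thresholds are exact when $N$ is unrestricted, and the third is exact for each $N\ge2$. The lower bounds hold even for a centralized algorithm that knows every MDP.
- We show that two classical dynamic-programming rules attain the two coverage thresholds when run in federated form. They use no stepsize, do not know $C$, and need $H$ rounds and one round, respectively.
- We show that stationarity does not imply these guarantees. On two-agent instances, exact softmax gradient ascent from the uniform policy stays far from optimal for all stepsizes, with or without normalization and heavy-ball momentum.

The upper bounds have short proofs. The main new result is that they cannot be improved.

## 2 Problem Setup

**Environments.** There are $S$ states, split into layers $\mathcal S_1,\dots,\mathcal S_H$, and $A$ actions. Agent $i\in[N]$ has a reward function $R_i\ge0$, a kernel $P_i$, and an initial distribution $\rho_i$, which may put mass on any layer. A transition either moves to the next layer or ends the episode, so discounting is covered as early termination. Rewards along any feasible path sum to at most 1. No relation between the agents' MDPs is assumed.

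**Federated Objective.** A policy $\pi$ assigns an action distribution to each state. Let $J_i(\pi)$ be its expected return for agent $i$, and let $d_i^\pi(s)$ be the probability of visiting $s$. Note that $d_i^\pi\ge\rho_i$. As in PFedPG, the goal is to maximize
$$J(\pi)=\frac1N\sum_{i=1}^N J_i(\pi).$$
No state is visited twice, so $J$ is affine in each $\pi(\cdot\mid s)$ and has a deterministic maximizer.

**Loss.** With $J_i^*=\max_\pi J_i(\pi)$, define
$$L(\pi)=\frac1N\sum_{i=1}^N\big(J_i^*-J_i(\pi)\big),\qquad L^*=\min_\pi L(\pi).$$
Minimizing $L$ is the same as maximizing $J$, and $L$ is also the criterion of Labbi et al. (2025). The quantity $L^*$ is the unavoidable cost of sharing a policy. If all $|J_i-J_j|\le\kappa$ uniformly, then $L^*\le2\kappa$. If the agents have a common optimal policy, then $L^*=0$, however different their environments are.

**Coverage.** The distribution mismatch coefficient of $\pi$ is
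$$C(\pi)=\inf\{c:\ d_i^\pi(s)\le c\,\rho_i(s)\text{ for all }i,s\}\in[1,\infty].$$
It compares each agent only with itself, so it places no bound on the distance between environments.

## 3 Algorithm Development

Both algorithms estimate the rule
$$\hat\pi(s)\in\arg\max_a\sum_{i}\rho_i(s)\,Q_i(s,a).\tag{1}$$
They differ in the continuation that defines $Q_i$. The server needs only the sum of the agents' messages.

### 3.1 Algorithm Development of FedBack

FedBack continues with the shared policy, so $Q_i=Q_i^{\hat\pi}$. It is a federated form of policy search by dynamic programming (Bagnell et al., 2003).

> **Algorithm 1: FedBack** (input: sample budget $n$)
>
> For $h=H,\dots,1$:
> 1. Each agent starts $n$ episodes and discards those that do not begin in $\mathcal S_h$.
> 2. In the others it takes a uniform first action and then follows $\hat\pi$.
> 3. For $s\in\mathcal S_h$, it sends $\hat q_i(s,a)$, defined as $A/n$ times the total return of the episodes that began with $(s,a)$.
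> 4. The server broadcasts $\hat\pi(s)\in\arg\max_a\sum_i\hat q_i(s,a)$ for $s\in\mathcal S_h$.

### 3.2 Algorithm Development of FedOnce

FedOnce continues with each agent's own optimal policy, so $Q_i=Q_i^*$. This is the QMDP rule (Littman et al., 1995) with weights given by the initial distributions.

> **Algorithm 2: FedOnce** (input: sample budget $n$)
>
> 1. Each agent starts $n$ episodes with a uniform first action and keeps their first transitions $(s,a,r,s')$. Let $\hat\rho_i$ be the empirical law of $s$.
> 2. Working backward through the layers, it sets $\hat Q_i(s,a)$ to the average of $r+\max_{a'}\hat Q_i(s',a')$ over its samples at $(s,a)$. Unsampled pairs and ended episodes have value zero.
> 3. It sends $\hat q_i(s,a)=\hat\rho_i(s)\hat Q_i(s,a)$.
> 4. The server outputs $\hat\pi(s)\in\arg\max_a\sum_i\hat q_i(s,a)$.

## 4 Theoretical Analysis

We use two coverage conditions. Each result says which one, if any, it needs.

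**Assumption 4.1** (single-policy coverage). A comparator policy $\pi^\circ$ satisfies $C(\pi^\circ)\le C$.

For an optimal $\pi^\circ$, this is the usual condition in the global analysis of policy gradient (Agarwal et al., 2021).

**Assumption 4.2** (all-policy coverage). Every policy $\pi$ satisfies $C(\pi)\le C$.

This is a concentrability condition in the sense of Munos (2003). Write
$$\Gamma_H(C)=\sum_{j=0}^{H-1}(C-1)^j .$$

**Theorem 4.3** (upper bounds).

(a) *Under Assumption 4.1, FedBack satisfies*
$$\mathbb E\,L(\hat\pi)\le\Gamma_H(C)\Big(L(\pi^\circ)+2A\sqrt{S/(Nn)}\Big).$$

(b) *Under Assumption 4.2, FedOnce satisfies*
$$\mathbb E\,L(\hat\pi)\le C L^*+6C^2A\sqrt{S/n}.$$

*With known models, rule (1) runs in polynomial time and the sampling terms vanish.*

In the next three theorems, an algorithm receives the $N$ MDPs as explicit tables and may output any randomized Markov policy.

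**Theorem 4.4** (single-policy threshold). *Assume P ≠ NP, and fix $H\ge2$ and a rational $C>1$.*

(a) *For every $\Gamma<\Gamma_H(C)$ there is a fixed $N$ for which no polynomial-time algorithm guarantees $L(\hat\pi)\le\Gamma L^*$. This holds even under the promise that some optimal shared policy satisfies Assumption 4.1.*

(b) *Let $N=2$ and*
$$\Gamma<\frac1{C+1}\Big(\frac{C-1}{2\sqrt C}\Big)^{H-1}.$$
*Then no polynomial-time algorithm guarantees $L(\hat\pi)\le\Gamma L(\pi^\circ)$ for every $\pi^\circ$ satisfying Assumption 4.1.*

**Theorem 4.5** (all-policy threshold). *Assume P ≠ NP. Fix $N\ge2$, a rational $C>1$, and $\Gamma<C-(C-1)/N$. No polynomial-time algorithm guarantees $L(\hat\pi)\le\Gamma L^*$ under Assumption 4.2, even for $H=2$.*

**Theorem 4.6** (no coverage). *An optimal policy of the agent with the largest $J_i^*$ has average return at least $\frac1N\max_\pi J(\pi)$. Conversely, for every fixed $N\ge2$ and $0<\epsilon<1-1/N$, it is NP-hard to distinguish $\max_\pi J(\pi)=1$ from $\max_\pi J(\pi)\le 1/N+\epsilon$, even for $H=2$.*

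For the last theorem, a *gradient method* acts on tabular softmax logits by
$$\theta_0=0,\qquad\theta_{t+1}=\theta_t+\sum_{k\le t}\alpha_{t,k}\nabla J(\theta_k),$$
with arbitrary coefficients $\alpha_{t,k}\ge0$.

**Theorem 4.7** (stationarity does not suffice). *There are two-agent instances of each of the following kinds.*

(a) *Given $0<\delta\le1/2$, the horizon is 2, an optimal shared policy has coefficient 2, and $L^*=\delta/2$. Every iterate of every gradient method has loss at least $1/4$.*

(b) *Given $C>2$, $1<R<C-1$ and an even $H$, Assumption 4.2 holds and $L^*\le R^{-H}/H$. Every iterate of every gradient method has loss at least $1/(CH)$.*

*In each case, the same lower bound on the loss holds at a local maximum of $J$ over policies.*

*Remark* 4.8. Theorems 4.3(a) and 4.4(a) give a phase transition at $C=2$. The optimal factor is at most $1/(2-C)$ for $C<2$, equals $H$ at $C=2$, and exceeds $(C-1)^{H-1}$ for $C>2$. By Theorem 4.4(b), two agents already force exponential growth when $C\ge6$. Thus the condition that makes single-agent local search globally optimal leaves an exponential gap in FRL.

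*Remark* 4.9. The lower bounds extend to learners that use samples. Trajectories can be simulated from the tables, and the losses in our reductions are separated by a constant. A polynomial-time learner that beat one of the factors in expectation, up to an arbitrarily small additive error, would therefore imply NP = RP. Extra communication, local steps or tuning cannot help.

*Remark* 4.10. Clustering does not avoid Theorem 4.6. In its second case, assigning the agents among any $k$ policies gives average return at most $k/N+k\epsilon$. Beating $k/N$ by a constant is therefore NP-hard, even when one policy is perfect for all agents.

## 5 Comparison with Prior Works

Table 1: Guarantees for a shared policy in heterogeneous environments.

| Method | Guarantee | Condition for a global guarantee | Stepsize |
|---|---|---|---|
| Wang et al. (2024) | stationary point | not addressed | problem-dependent |
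| PFedPG | stationary point | not addressed | set from system constants |
| Labbi et al. (2025) | loss near a heterogeneity floor | includes an exploration condition | problem-dependent |
| **FedBack** | $\Gamma_H(C)L^*+\epsilon$, optimal factor | Assumption 4.1 for an optimal policy | none |
| **FedOnce** | $CL^*+\epsilon$, optimal factor | Assumption 4.2 | none |

**Global Guarantees without Similarity.** Our error floors are multiples of $L^*$. They vanish whenever the agents have a common optimal policy that is covered. The number of rounds does not depend on $\epsilon$. On the other hand, the stationarity results apply to general smooth policy classes, while ours are tabular.

**Exact Hardness.** Optimizing one policy over several MDPs was known to be NP-hard (Buchholz & Scheftelowitsch, 2019; Steimle et al., 2021). Brown (2022) ruled out a return ratio above $7/8$ using an unbounded number of MDPs. Lusena et al. (2001) proved inapproximability for general partially observed problems. To our knowledge, no tight ratio was known for fixed $N$ or under either coverage condition.

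**Proof Technique.** A shared policy benefits when the state carries information about which agent is acting. We show that it is NP-hard to tell whether a policy can make the next state carry a prescribed signal, or essentially none. The three thresholds then come from small instances in which such a signal is valuable.

## 6 Conclusions

For finite-horizon tabular FRL with Markov policies, we identified the best guarantees available in polynomial time under arbitrary heterogeneity. They are attained without tuning, and stationarity alone does not provide them.

Three questions remain open. Under coverage, our bounds do not match for a fixed small $N$. We do not know whether the factor $C$ is compatible with linear speedup. Finally, our hard instances become easy for policies that remember the previous step, so policies with memory may have different thresholds.

## A Additional Discussion on Related Works

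**Dynamic Programming.** With known models and a common initial distribution, FedBack is essentially the Weight-Select-Update heuristic of Steimle et al. (2021). Exponential error growth for policy search by dynamic programming appears in Krishnamurthy et al. (2025), who study sample complexity for one agent with a restricted policy class. Theorem 4.4 shows that in FRL such growth is forced on every efficient algorithm, even with known models. The use of optimal action values as costs in FedOnce is familiar from imitation learning (Ross & Bagnell, 2014).

**Hardness of Approximation.** Our reduction attaches one independent random coordinate to each label. This follows the idea of partition systems and long codes, as in Feige (1998).

## B Notation

We write $V_i^\pi,Q_i^\pi,V_i^*,Q_i^*$ for the value functions of agent $i$, and
$$g_i(s,a)=V_i^*(s)-Q_i^*(s,a)\ge0.$$
A policy in place of an action denotes an average over $a\sim\pi(\cdot\mid s)$. Define the surrogate loss
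$$U(\pi)=\frac1N\sum_{i,s}\rho_i(s)\,g_i(s,\pi).$$

## C Useful Lemmas

**Lemma C.1.** *For every policy, $U(\pi)\le L(\pi)$. If $C(\pi)\le C$, then $L(\pi)\le C\,U(\pi)$.*

*Proof.* Telescoping $V_i^*$ along an episode gives $J_i^*-J_i(\pi)=\sum_s d_i^\pi(s)g_i(s,\pi)$. Now use $g_i\ge0$ and $\rho_i\le d_i^\pi\le C\rho_i$. ∎

A *label cover* instance is a bipartite graph with sides $\mathcal U,\mathcal V$ and a map $f_{uv}:\Sigma_{\mathcal U}\to\Sigma_{\mathcal V}$ on each edge. Labels $(\lambda_u,\ell_v)$ satisfy the edge $uv$ if $f_{uv}(\lambda_u)=\ell_v$.

**Lemma C.2** (Arora et al., 1998; Raz, 1998). *For every $\delta>0$ there are fixed finite alphabets for which the following cases are NP-hard to distinguish.*

- *YES: some labeling satisfies all edges.*
- *NO: every labeling satisfies at most a $\delta$ fraction of the edges.*

## D Analysis of FedBack and FedOnce

### D.1 Proof of Theorem 4.3(a)

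Define
$$q(s,a)=\frac1N\sum_i\rho_i(s)Q_i^{\hat\pi}(s,a),\qquad \zeta(s)=\max_a\Big|\frac1N\sum_i\hat q_i(s,a)-q(s,a)\Big|.$$
The server's choice gives $q(s,\hat\pi)\ge q(s,\pi^\circ)-2\zeta(s)$.

Put $\Delta_i=V_i^*-V_i^{\hat\pi}\ge0$. Then
$$V_i^*(s)-Q_i^{\hat\pi}(s,\pi^\circ)=g_i(s,\pi^\circ)+\sum_{s'}P_i(s'\mid s,\pi^\circ)\Delta_i(s').$$
For $s'\in\mathcal S_{h+1}$, Assumption 4.1 gives
$$\sum_{s\in\mathcal S_h}\rho_i(s)P_i(s'\mid s,\pi^\circ)\le d_i^{\pi^\circ}(s')-\rho_i(s')\le(C-1)\rho_i(s').$$
Let
$$E_h=\frac1N\sum_i\sum_{s\in\mathcal S_h}\rho_i(s)\Delta_i(s),\qquad G_h=\sum_{s\in\mathcal S_h}\Big(\frac1N\sum_i\rho_i(s)g_i(s,\pi^\circ)+2\zeta(s)\Big).$$
The preceding relations imply $E_h\le G_h+(C-1)E_{h+1}$, with $E_{H+1}=0$. Unrolling this recursion,
$$L(\hat\pi)=\sum_hE_h\le\Gamma_H(C)\sum_hG_h=\Gamma_H(C)\Big(U(\pi^\circ)+2\sum_s\zeta(s)\Big).$$

It remains to bound $\zeta$. Let $\bar\rho=\frac1N\sum_i\rho_i$. Given the earlier rounds, $\frac1N\sum_i\hat q_i(s,a)$ is unbiased for $q(s,a)$ and has variance at most $A\bar\rho(s)/(Nn)$. Hence $\mathbb E\zeta(s)\le A\sqrt{\bar\rho(s)/(Nn)}$. By Cauchy–Schwarz, $\sum_s\mathbb E\zeta(s)\le A\sqrt{S/(Nn)}$. Lemma C.1 completes the proof. ∎

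### D.2 Proof of Theorem 4.3(b)

Let
$$\zeta_i=\sum_s\max_a|\hat q_i(s,a)-\rho_i(s)Q_i^*(s,a)|.$$
The output minimizes $U$ up to $\frac2N\sum_i\zeta_i$. By Lemma C.1,
$$L(\hat\pi)\le C\,U(\hat\pi)\le C\Big(L^*+\frac2N\sum_i\zeta_i\Big).$$
It suffices to show $\mathbb E\zeta_i\le3CA\sqrt{S/n}$. Fix an agent and drop its index.

Let $\hat V=\max_a\hat Q$ and $b=\hat Q-R-P\hat V$. Let $n_{sa}$ be the number of samples at $(s,a)$. Condition on all starting pairs and on the samples from later layers. The targets at $(s,a)$ are then independent and lie in $[0,1]$. The conditional second moment of $b(s,a)$ is therefore at most $2/(n_{sa}+1)$, including when $n_{sa}=0$.

Since $n_{sa}$ is binomial, $\mathbb E\,b(s,a)^2\le2A/(n\rho(s))$ whenever $\rho(s)>0$. Writing $b(s)=\max_a|b(s,a)|$, we obtain
$$\mathbb E\sum_s\rho(s)b(s)\le A\sqrt{2S/n}.$$

The error $e(s)=\max_a|\hat Q(s,a)-Q^*(s,a)|$ satisfies
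$$e(s)\le b(s)+\max_a\sum_{s'}P(s'\mid s,a)e(s').$$
Unrolling along a policy $\pi$ that attains these maxima gives
$$\sum_s\rho(s)e(s)\le\sum_sd^\pi(s)b(s)\le C\sum_s\rho(s)b(s).$$
Finally, $\zeta\le\|\hat\rho-\rho\|_1+\sum_s\rho(s)e(s)$ and $\mathbb E\|\hat\rho-\rho\|_1\le\sqrt{S/n}$. Thus $\mathbb E\zeta\le(1+\sqrt2\,CA)\sqrt{S/n}\le3CA\sqrt{S/n}$. ∎

## E Hardness Analysis

### E.1 The Lifting Lemma

Fix a *base instance* $\mathcal B$ with rational data, state set $X$, and optimal loss $L^*_{\mathcal B}$. States with fewer actions are padded with duplicates. Also fix:

- a finite signal set $Y$;
- rational densities $w_{i,h}:Y\to[0,W]$, each with mean 1 under the uniform law;
- a rule $\sigma$ that maps a state and a signal to an action.

In a *signalled run*, agent $i$ plays $\sigma(x,y)$ in $\mathcal B$, with a fresh signal $y$ at each step. At the first step of an episode, $y$ is uniform. At any later step, in layer $h$, it has density $w_{i,h}$. Let $L_\sigma$ be the loss of this run, averaged over agents. Let $I_i(x)$ be the probability that agent $i$ enters $x$ by a transition.

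**Lemma E.1.** *For every $\epsilon>0$ and all sufficiently small $\delta$, there is a polynomial-time map from the instances of Lemma C.2 to FRL instances with the same $N$ and $H$ as $\mathcal B$, with these properties.*

(i) *In the YES case, some policy $\pi^\circ$ has $L(\pi^\circ)=L_\sigma$. If $I_i\le t\rho_i$ for all $i$, it also has $C(\pi^\circ)\le1+Wt$.*

(ii) *In the NO case, every policy has loss at least $L^*_{\mathcal B}-\epsilon$.*

*Proof.* **Construction.** Let $\mu_{\mathcal U},\mu_{\mathcal V}$ be the laws of the endpoints of a uniform edge. A lifted state is a pair $(x,\omega)$, where
$$\omega=(v,z,u)\in\mathcal V\times Y^{\Sigma_{\mathcal V}}\times\mathcal U.$$
Let $\nu$ be the product of $\mu_{\mathcal V}$, the uniform law of $z$, and $\mu_{\mathcal U}$. Agent $i$ starts from $\rho_i\otimes\nu$.

A lifted action is a pair $(a,\lambda)$ with $\lambda\in\Sigma_{\mathcal U}$, and it earns $R_i(x,a)$. From layer $h$, the next state is generated as follows.

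1. Draw $x'$, or end the episode, according to $P_i(\cdot\mid x,a)$.
2. Draw a uniform neighbor $v'$ of $u$ and put $\ell=f_{uv'}(\lambda)$.
3. Draw $z'$ with independent coordinates. Coordinate $\ell$ has density $w_{i,h+1}$ and the others are uniform.
4. Draw a fresh $u'\sim\mu_{\mathcal U}$.

The instance has polynomial size, because $\mathcal B$, $Y$ and the alphabets are fixed. Neither $\omega$ nor $\lambda$ affects rewards or base transitions, so each $J_i^*$ is unchanged.

**YES case.** Take a satisfying labeling and let $\pi^\circ$ play $(\sigma(x,z_{\ell_v}),\lambda_u)$. The vertex $u$ is independent of $(x,v,z)$ and does not affect the base action. Hence $v'$ has law $\mu_{\mathcal V}$, independently of $x'$. Moreover $f_{uv'}(\lambda_u)=\ell_{v'}$, so the coordinate read at the next step is the one drawn from $w_{i,h+1}$. By induction on the layer,
$$d_i^{\pi^\circ}(x,\omega)=\nu(\omega)\big(\rho_i(x)+I_i(x)\,w_{i,h}(z_{\ell_v})\big).$$
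The base states and actions therefore follow the signalled run, and (i) holds.

**NO case.** Fix a policy $\pi$. Define the *null instance* by replacing every $w_{i,h}$ with 1. There, $\omega$ is a Markov chain with stationary law $\nu$, unaffected by the agent or the actions.

Draw $\omega_1,\dots,\omega_H$ from this stationary chain in advance, and let every episode use $\omega_h$ in layer $h$. Given this sequence, $\pi$ acts as one Markov policy of $\mathcal B$, shared by all agents. Its loss in the null instance is therefore at least $L^*_{\mathcal B}$.

We now compare the two instances. Fix agent $i$. Let $d_h,d_h^0$ be its layer-$h$ occupancies in the lifted and null instances, and let $K,K^0$ be the corresponding kernels under $\pi$. The initial distributions agree, so
$$\|d_{h+1}-d_{h+1}^0\|_1\le\|d_h-d_h^0\|_1+\|d_h^0(K-K^0)\|_1.\tag{2}$$
Because $u$ is drawn afresh, $d_h^0(x,v,z,u)=d_h^0(x,v,z)\,\mu_{\mathcal U}(u)$. Define
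$$p_{v'}(\ell,x')=\mathbb E_{u\mid v'}\sum_{x,v,z,a,\lambda}d_h^0(x,v,z)\,\pi(a,\lambda\mid x,v,z,u)\,P_i(x'\mid x,a)\,\mathbf 1\{f_{uv'}(\lambda)=\ell\}.$$
The entry of $d_h^0(K-K^0)$ at $(x',\omega')$ equals
$$\nu(\omega')\sum_\ell p_{v'}(\ell,x')\big(w_{i,h+1}(z'_\ell)-1\big).\tag{3}$$

If $d_h^0$ has zero mass, this is zero. Otherwise, label each $u$ at random by drawing $(x,v,z)$ from the normalized measure $d_h^0$ and then $\lambda$ from $\pi$. Let $\bar p_{v'}(\ell)$ be the probability that a uniform neighbor of $v'$ projects its label to $\ell$. Then $p_{v'}(\ell,x')\le\bar p_{v'}(\ell)$.

Label each $v'$ by a maximizer of $\bar p_{v'}$. The expected fraction of satisfied edges is $\mathbb E_{v'}\max_\ell\bar p_{v'}(\ell)$, which is at most $\delta$ in the NO case. Hence
$$\mathbb E_{v'}\sum_\ell p_{v'}(\ell,x')^2\le\mathbb E_{v'}\max_\ell\bar p_{v'}(\ell)\le\delta.$$

Under $\nu$, the variables $w_{i,h+1}(z'_\ell)-1$ are independent, have mean zero, and have variance at most $W$. By Cauchy–Schwarz, the entries (3) with a given $x'$ have total absolute value at most $\sqrt{W\delta}$. Summing (2) over layers gives
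$$\|d_h-d_h^0\|_1\le|X|\sqrt{W\delta}\quad\text{for all }h.$$
The returns in the two instances thus differ by at most $H|X|\sqrt{W\delta}$, which is below $\epsilon$ for small $\delta$. ∎

**Use of the lemma.** Suppose $\Gamma L_\sigma<L^*_{\mathcal B}$, and choose $\epsilon<L^*_{\mathcal B}-\Gamma L_\sigma$. Run a supposed $\Gamma$-approximation algorithm on the lifted instance for its polynomial time bound, and evaluate its output by dynamic programming. Provided the YES instances satisfy the algorithm's promise, it returns a policy of loss at most $\Gamma L_\sigma$ in the YES case. In the NO case no such policy exists. This decides label cover. It remains to choose the base instances.

### E.2 Proof of Theorem 4.4(a)

Fix an integer $q\ge2$ and put
$$t=(C-1)(1-1/q),\qquad\beta=\frac1{qt},\qquad Z=\sum_{k=0}^{H-1}\beta^k.$$

**Base instance.** The agents are the words $i\in[q]^H$. The states in layer $k+1$ are the words $x\in[q]^k$. Agent $i$ starts at its own prefix of length $k$ with probability $\beta^k/Z$.

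At a word $x$ of length $k$, an action $a\ne i_{k+1}$ earns 1 and ends the episode. The action $a=i_{k+1}$ earns 0 and moves to $xa$, or ends the episode if $k=H-1$. Clearly $J_i^*=1$.

A deterministic policy completes each word $x$ to a word of length $H$. Among the agents that can start at $x$, exactly the one equal to this completion earns 0. Hence
$$L^*_{\mathcal B}=\frac1{q^HZ}\sum_{k=0}^{H-1}(q\beta)^k.$$

**Signalled run.** Take $Y=[q]$, $\sigma(x,y)=y$, and
$$w_{i,h}(y)=\frac q{q-1}\mathbf 1\{y\ne i_h\}.$$
The first action of an episode matches the agent's letter with probability $1/q$. A second action never does. Only episodes starting in the last layer can lose, so
$$L_\sigma=\frac{\beta^{H-1}}{qZ},\qquad\frac{L^*_{\mathcal B}}{L_\sigma}=\sum_{j=0}^{H-1}t^j.$$

At a prefix $x$ of $i$ of length $k\ge1$, we have $I_i(x)=\beta^{k-1}/(qZ)=t\rho_i(x)$. Elsewhere $I_i=0$. Lemma E.1 gives
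$$C(\pi^\circ)\le1+\frac{qt}{q-1}=C.$$

**Optimality of $\pi^\circ$.** At each lifted state in the last layer, the $q$ agents extending $x$ have equal initial mass, and every action gives 0 to one of them. These episodes alone contribute $L_\sigma$ to the loss of any policy. Thus $\pi^\circ$ is optimal, and the promise holds in the YES case.

As $q\to\infty$, the ratio $\sum_jt^j$ tends to $\Gamma_H(C)$. Choose $q$ so that it exceeds $\Gamma$, and take $N=q^H$. ∎

### E.3 Proof of Theorem 4.4(b)

Put $m=H-1$, $\alpha=C/(C-1)$ and $\beta=1/(C-1)$.

**Base instance.** The agents are $0$ and $1$. The states are the binary words of length at most $m$. Let $e_i(x)$ count the letters of $x$ that differ from $i$, and set
$$\rho_i(x)=\alpha^{|x|-e_i(x)}\beta^{e_i(x)}/Z.$$
By symmetry the normalizer $Z\ge1$ is the same for both agents. Let $\eta=\min_{i,x}\rho_i(x)$.

Before the last layer, an action appends a bit and earns nothing. The last layer has three actions. Action $j\in\{0,1\}$ pays 1 to agent $j$ and 0 to the other. Action $*$ pays agent $i$ the amount $1-\eta\mathbf 1\{e_i(x)\ge m/2\}$. Again $J_i^*=1$.

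A deterministic policy that uses action 0 or 1 somewhere in the last layer has loss at least $\eta/2$. For any other deterministic policy, the word reached from the empty word has $e_i\ge m/2$ for some $i$. Therefore $L^*_{\mathcal B}\ge\eta/(2Z)$.

**Signalled run.** Take $Y=\{0,1\}$ and $w_{i,h}(y)=2\cdot\mathbf 1\{y=i\}$. Let $\sigma$ append $y$ before the last layer and play $*$ in it.

Fix $i$ and write $t(x)=I_i(x)/\rho_i(x)$, which is zero at the empty word. A wrong letter is appended only at the first step of an episode, with probability $1/2$. Hence
$$t(xa)=\frac1{2\beta}\quad(a\ne i),\qquad t(xi)=\frac{1/2+t(x)}{\alpha}.$$
By induction $t(x)\le(C-1)/2$, so $C(\pi^\circ)\le C$.

Since $\beta<\alpha$, each word of length $m$ with $e_i\ge m/2$ has initial mass at most $(\alpha\beta)^{m/2}/Z$. It follows that
$$L_\sigma\le\eta\,\frac{C+1}2\cdot\frac{2^m(\alpha\beta)^{m/2}}Z,\qquad\frac{L^*_{\mathcal B}}{L_\sigma}\ge\frac1{C+1}\Big(\frac{C-1}{2\sqrt C}\Big)^m.\qquad∎$$

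### E.4 Proof of Theorem 4.5

Put $t=(C-1)(1-1/N)$. The base instance has two states, $x_1$ and $x_2$, with initial masses $t/(1+t)$ and $1/(1+t)$. Every action at $x_1$ leads to $x_2$ with no reward. At $x_2$, action $j\in[N]$ pays $\mathbf 1\{j\ne i\}$ to agent $i$. Every policy has loss $1/N$.

Take $Y=[N]$, $w_{i,2}(y)=\frac N{N-1}\mathbf 1\{y\ne i\}$ and $\sigma(x,y)=y$. Only episodes starting at $x_2$ can lose. Thus
$$L_\sigma=\frac1{N(1+t)},\qquad\frac{L^*_{\mathcal B}}{L_\sigma}=1+t=C-\frac{C-1}N.$$

We check Assumption 4.2 in the lifted instance. In the first layer, occupancy equals initial mass. Under any policy, every episode starting at $x_1$ moves on, and $v'$ has law $\mu_{\mathcal V}$. The mass entering $(x_2,\omega)$ is therefore at most
$$\frac t{1+t}\cdot\frac N{N-1}\,\nu(\omega),$$
which is $C-1$ times its initial mass. ∎

### E.5 Proof of Theorem 4.6

Let $j$ maximize $J_j^*$, and let $\pi_j^*$ be optimal for agent $j$. Since returns are nonnegative,
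$$J(\pi_j^*)\ge J_j^*/N\ge\max_\pi J(\pi)/N.$$

For hardness, use the two base states of Section E.4, with all initial mass on $x_1$. At $x_2$, let action $j$ pay $\mathbf 1\{j=i\}$. Then $J_i^*=1$ and $L^*_{\mathcal B}=1-1/N$. The signal $w_{i,2}(y)=N\mathbf 1\{y=i\}$ with $\sigma(x,y)=y$ gives $L_\sigma=0$. Lemma E.1 yields the two cases. ∎

## F Proof of Theorem 4.7

Both instances have one state $s_h$ per layer. Each state has an action 0 and $A-1$ identical copies of an action 1. Let $x_h$ be the total probability of the copies at $s_h$.

We will show that $\partial L/\partial x_h<0$ for all $h$ on the box $\mathcal D=[1-1/A,1]^H$. This suffices for the following reason. On $\mathcal D$, the gradient of $J$ is negative in each logit of action 0 and positive in all other logits. A gradient method starts in $\mathcal D$, so by induction it stays there. On $\mathcal D$ we have $L\ge L(1,\dots,1)$, and any policy with $x=(1,\dots,1)$ is a local maximum of $J$.

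**Part (a).** Take $A=4$, $\rho_1=(1-\delta,\delta)$ and $\rho_2=(1/2,1/2)$.

At $s_1$, action 1 sends agent 1 to $s_2$ with no reward and ends agent 2's episode with reward 1. Action 0 does the reverse. At $s_2$, action 1 pays 1 to agent 1 only, and action 0 pays 1 to agent 2 only. Then
$$2L=\big(\delta+(1-\delta)x_1\big)(1-x_2)+(1-x_1/2)\,x_2.$$
Comparing the four corners shows that $x=(0,0)$ is optimal. It has loss $\delta/2$ and coefficient 2, while $L(1,1)=1/4$. On $\mathcal D=[3/4,1]^2$,
$$2\,\partial_1L\le1-\tfrac32x_2<0,\qquad2\,\partial_2L\le1-\tfrac32x_1<0.$$

**Part (b).** At each $s_h$, one agent is the *payer* and the other is the *mover*, and the roles alternate with $h$. The payer has initial mass $2/(CH)$ at $s_h$, and the mover has $2(C-1)/(CH)$. Since $H$ is even, both initial distributions sum to 1. Put $c_h=R^{1-h}$.

- Action 1 ends both episodes. The payer earns $1-c_h$ and the mover earns 1.
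- Action 0 ends the payer's episode with reward 1. It sends the mover to $s_{h+1}$ with no reward or, if $h=H$, ends its episode with reward $1-c_{H+1}$.

Both agents have $J_i^*=1$. Only a payer can arrive by a transition, and its arriving mass is at most $C-1$ times its initial mass. Hence Assumption 4.2 holds. With the convention $x_{H+1}=1$,
$$CH\cdot L=\sum_{h=1}^H\Big[c_hx_h+(C-1)(1-x_h)\,c_{h+1}x_{h+1}\Big].$$
Thus $L(0,\dots,0)\le R^{-H}/H$ and $L(1,\dots,1)\ge1/(CH)$. On $\mathcal D$,
$$CH\cdot\partial_hL\le c_h\Big[1+\frac{C-1}A-\frac{C-1}R\Big(1-\frac1A\Big)\Big].$$
Since $R<C-1$, this is negative for all sufficiently large $A$, depending only on $C$ and $R$. ∎
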